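\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ii}{\mathtt{i}}
\newcommand{\jj}{\mathtt{j}}
\newcommand{\kk}{\mathtt{k}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{A Lower Bound, Sharp up to a Factor Two, for the Smallest Eigenvalue of Hermitian Quaternion Toeplitz Matrices}
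\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin, Ng and Pan enclosed the eigenvalues of a Hermitian quaternion Toeplitz matrix $T_n$ between $\essinf\check f$ and $\esssup\hat f$, where $\check f\le\hat f$ are two real functions computed from the generating function $f$. We determine, up to a factor two, how much this enclosure can be tightened when the diagonal entry is known. If $0\le\check f\le\hat f\le1$ and the diagonal entry is $\tau\in(0,1)$, then for every $n$ the smallest eigenvalue of $T_n$ is at least half that of the prolate matrix with diagonal $\tau$, which itself satisfies these assumptions. The analogous statement for complex Toeplitz matrices with $2\times2$ blocks fails with any positive factor. For every nonconstant integrable $f$ it follows that the enclosure is strict, and we find the fastest exponential rate at which a finite endpoint can be approached, in terms of the limiting eigenvalue distribution. When $\check f\equiv0$, the factor two can be removed. In general the problem does not reduce to a complex one with the same $\check f$ and $\hat f$: already for $n=3$, the smallest eigenvalue can be smaller, by an unbounded factor, than that of every such complex matrix. We also give a lower bound for the error of quaternion linear prediction.
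\end{abstract}

\section{Introduction}

Let $\HH$ be the algebra of quaternions, with real basis $1,\ii,\jj,\kk$ and relations $\ii^2=\jj^2=\kk^2=\ii\jj\kk=-1$. This paper concerns the Hermitian Toeplitz matrices
\[
T_n=T_n(f)=[t_{k-l}]_{k,l=0}^{n-1},\qquad
t_s=\frac1{2\pi}\int_{-\pi}^{\pi}f(x)e^{-\ii sx}\,dx,\qquad t_{-s}=\bar t_s,
\]
generated by a quaternion-valued function $f$. They are the covariance matrices of stationary quaternion signals with a spectral density.

Lin, Ng and Pan \cite[Section 2.1]{LNP} attached to $f$ a Hermitian $2\times2$ symbol with eigenvalue functions $\check f\le\hat f$. They proved that
\begin{equation}\label{enclosure}
\essinf\check f\le\lambda_{\min}(T_n)\le\lambda_{\max}(T_n)\le\esssup\hat f,
\end{equation}
and that the first inequality is strict if $\check f$ is not constant, the last if $\hat f$ is not constant. Lailoune, Loi and Serra-Capizzano \cite{LLS} extended the enclosure and the resulting positivity criteria to multilevel block matrices, by way of the complex block theory. Within that theory the nonconstancy assumption is needed: the symbol $\operatorname{diag}(0,1)$ generates singular matrices of every order.

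Our purpose is to find out how far \eqref{enclosure} can be improved for quaternion matrices. For $0<\tau<1$, let $\Lambda_n(\tau)>0$ be the smallest eigenvalue of the prolate matrix \cite{Slepian,Varah}
\[
\left[\frac{\sin\pi\tau(k-l)}{\pi(k-l)}\right]_{k,l=0}^{n-1},
\]
which has diagonal $\tau$ and is generated by the indicator function of $[-\pi\tau,\pi\tau]$. We prove that, for every $n$ and $\tau$,
\begin{equation}\label{main}
\tfrac12\Lambda_n(\tau)\le
\inf\big\{\lambda_{\min}(T_n(f)) : 0\le\check f\le\hat f\le1,\ t_0=\tau\big\}
\le\Lambda_n(\tau).
\end{equation}
No regularity of $f$ is assumed, and the case $\check f\equiv0$, $\hat f\equiv1$ is included. It follows that both outer inequalities in \eqref{enclosure} are strict unless $f$ itself is constant. Suppose, moreover, that $m=\essinf\check f$ is finite and that the limiting eigenvalue distribution gives mass $\rho>0$ to $(m,\infty)$. Then
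\[
\liminf_{n\to\infty}\big(\lambda_{\min}(T_n)-m\big)^{1/n}\ge\tan^2\frac{\pi\rho}4,
\]
and this constant is best possible.

For real-valued $f$, that is, for complex matrices, the speed at which $\lambda_{\min}(T_n)$ can approach $m$ was studied in \cite{Pourahmadi,Serra,Tilli}, and the related uniform-norm problem was solved in \cite{TY}. The closest earlier result is the concentration theorem of Abreu and Speckbacher \cite{AS}, recalled as Theorem \ref{ASthm} below. It implies that the infimum in \eqref{main}, restricted to real-valued $f$, equals $\Lambda_n(\tau)$. Their proof translates some of the zeros of a scalar polynomial along the circle. We do not have a quaternion counterpart of that operation, and our proof of \eqref{main} is independent of their theorem. It adapts Baernstein's symmetrization \cite{Baernstein} to the two singular values of a quaternion polynomial, and then uses the angle argument of Landau and Pollak \cite{LP}. We know of no earlier quantitative bound for quaternion matrices that covers constant $\check f$.

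We do not determine whether $1/2$ can be replaced by $1$ in \eqref{main}. With the help of \cite{AS}, we show that it can on the subclass $\check f\equiv0$.

Section 2 proves \eqref{main} and its consequences, including a bound for linear prediction. Section 3 compares quaternion and complex matrices with the same $\check f$ and $\hat f$. Section 4 contains concluding remarks, and two lemmas of function theory are proved in the appendices.

\subsection{Preliminaries}

We identify $\CC$ with $\RR+\RR\ii$. For $z_1,z_2\in\CC$, put
\[
\chi(z_1+z_2\jj)=\begin{bmatrix}z_1&z_2\\-\bar z_2&\bar z_1\end{bmatrix},\qquad J=\chi(\jj).
\]
The map $\chi$ is real-linear and multiplicative, and every $p\in\HH$ satisfies
\begin{equation}\label{chi}
\chi(\bar p)=\chi(p)^*,\qquad \chi(p)^*\chi(p)=|p|^2I,\qquad \overline{\chi(p)}=J\chi(p)J^{-1}.
\end{equation}
The right eigenvalues of a Hermitian quaternion matrix $T$ are real. The extreme ones are the extreme values of $\y^*T\y$ over $\|\y\|_2=1$.

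\begin{definition}
A \emph{generating function} is a function $f=a+v\ii\in L^1([-\pi,\pi])$, where $a$ is real and even, and $v$ is purely imaginary (quaternion-valued) and odd. Its \emph{eigenvalue functions} are $\check f=a-|v|$ and $\hat f=a+|v|$.
\end{definition}

These are the generating functions and eigenvalue functions of \cite{LNP}, with axes $\ii,\jj,\kk$. Indeed, it is shown there that $f=f_1+f_2\jj$ with $f_1$ real and $f_2$ complex and odd, and one takes $a$ and $v\ii$ to be the even and odd parts of $f$. We have $t_s=\frac1{2\pi}\int_{-\pi}^{\pi}(a\cos sx+v\sin sx)\,dx$, and hence
\begin{equation}\label{symbol}
\chi(t_s)=\frac1{2\pi}\int_{-\pi}^{\pi}G(x)e^{-\ii sx}\,dx,\qquad G=aI+\ii\chi(v).
\end{equation}
The complex matrix $G(x)$ is Hermitian, with eigenvalues $\check f(x)$ and $\hat f(x)$. If $f$ is real-valued, these two numbers are $f(x)$ and $f(-x)$ in some order. The probability measure
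\[
\mu_f(A)=\frac1{4\pi}\Big(|\{\check f\in A\}|+|\{\hat f\in A\}|\Big)
\]
is the limiting eigenvalue distribution of $T_n(f)$; see \cite{LNP} for $f\in L^2$ and \cite{LLS} for $f\in L^1$.

We identify $x\in[-\pi,\pi]$ with the point $e^{\ii x}$ of the unit circle, and write $\|\psi\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}|\psi|^2dx$. Throughout, $N=n-1$, and $\mathcal P_N$ is the space of complex polynomials of degree at most $N$. Given $\tau\in(0,1)$, we set
\[
\alpha=\pi(1-\tau),\qquad E=\{|x|<\alpha\},\qquad F=\{\alpha\le|x|\le\pi\}.
\]
Thus $F$ is an arc of length $2\pi\tau$. Since $\mathcal P_N$ is invariant under rotations,
\begin{equation}\label{Lambda}
\Lambda_n(\tau)=\min\{\|\one_Fq\|^2 : q\in\mathcal P_N,\ \|q\|=1\}\in(0,1).
\end{equation}

For a bounded real function $\psi$ on the circle, $\psi^\#$ denotes the even function, nonincreasing on $[0,\pi]$, with the same distribution as $\psi$. We use three standard facts.
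\begin{description}
\item[(R1)] If $\psi$ is Lipschitz on the circle, so is $\psi^\#$.
\item[(R2)] If $0\le g\le1$ and $g$ has mean $\tau$, then $\int g\psi\ge\int_F\psi^\#$. Equality holds for the indicator function of some set of measure $2\pi\tau$.
\item[(R3)] If $\phi,\psi,K\ge0$ are bounded and $2\pi$-periodic, and $K=K^\#$, then \cite{BT,FL}
\[
\iint\phi(x)K(x-x')\psi(x')\,dx\,dx'\le\iint\phi^\#(x)K(x-x')\psi^\#(x')\,dx\,dx'.
\]
\end{description}

\section{Extreme Eigenvalues of Quaternion Toeplitz Matrices}

\subsection{Generating Functions and Quaternion Polynomials}

To $\y=(y_0,\dots,y_N)^{\rm T}\in\HH^n$ we attach the $2\times2$ matrix polynomial
\[
P(z)=\sum_{k=0}^N\chi(y_k)z^k,\qquad z\in\CC,
\]
with singular values $s_1(z)\ge s_2(z)$. By \eqref{chi}, $P(\bar z)=J^{-1}\overline{P(z)}J$. For real $z$, the matrix $P(z)=\chi(\sum y_kz^k)$ is a multiple of a unitary matrix. Therefore
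\begin{equation}\label{sym}
s_j(\bar z)=s_j(z)\quad(z\in\CC),\qquad s_1(z)=s_2(z)=\Big|\sum_{k}y_kz^k\Big|\quad(z\in\RR).
\end{equation}
The second property distinguishes quaternion polynomials from general matrix polynomials. It allows us to join the two singular values into one continuous function on the circle. Define
\[
w(x)=\begin{cases}s_1(e^{\ii x}),&0\le x\le\pi,\\ s_2(e^{\ii x}),&-\pi<x<0,\end{cases}
\qquad
g_f(x)=\begin{cases}\check f(x),&0\le x\le\pi,\\ \hat f(x),&-\pi<x<0.\end{cases}
\]
Since $\check f$ and $\hat f$ are even, $g_f$ has distribution $\mu_f$ and mean $t_0$.

\begin{lemma}\label{form}
For every generating function $f$ and every $\y\in\HH^n$, we have $\|\y\|_2=\|w\|$ and
\begin{equation}\label{formeq}
\y^*T_n(f)\y=\frac1{2\pi}\int_0^\pi\tr\big(G(x)P(e^{\ii x})P(e^{\ii x})^*\big)\,dx\ge\frac1{2\pi}\int_{-\pi}^{\pi}g_f\,w^2\,dx .
\end{equation}
\end{lemma}

\begin{proof}
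By \eqref{symbol}, $\chi(\y^*T_n\y)=\frac1{2\pi}\int_{-\pi}^{\pi}P^*GP\,dx$. The trace of the left side is $2\y^*T_n\y$. The trace of the integrand is real, and it is even in $x$ because $G(-x)=J^{-1}\overline{G(x)}J$. This gives the identity in \eqref{formeq}. For $f\equiv1$ it reads $\|\y\|_2^2=\|w\|^2$.

Write $G=\check fI+(\hat f-\check f)\Pi$, with $\Pi$ an orthogonal projection of rank one. Since $\tr(\Pi PP^*)\ge s_2^2$, we get $\tr(GPP^*)\ge\check fs_1^2+\hat fs_2^2$. Reflecting the second term to $(-\pi,0)$ gives the inequality.
\end{proof}

We call $\y$ \emph{regular} if $\det P$ has no zero on the unit circle. If $\y\ne0$, then $\det P\not\equiv0$ by \eqref{sym}, so $(r^ky_k)_{k=0}^N$ is regular for all but finitely many $r>0$. Thus every nonzero vector is a limit of regular vectors with the same entry $y_0$. For regular $\y$, the function $\log w$ is Lipschitz on the circle.

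\subsection{Symmetrization}

In general $w$ is not the modulus of a scalar polynomial. The next lemma shows that its rearrangement nevertheless obeys a phase inequality with the same degree $N$.

\begin{lemma}\label{phase}
Let $\y$ be regular and $u=\log w$. Write $u^\#(x)=\sum_{k\ge0}c_k\cos kx$ and $L(z)=\sum_{k\ge0}c_kz^k$. Then $L$ is continuous on the closed unit disc and H\"older continuous on the circle. Moreover, $e^{L(0)}\ge|y_0|$ and
\[
\im L(e^{\ii\theta})\le\frac{N\theta}2,\qquad0\le\theta\le\pi.
\]
\end{lemma}

\begin{proof}
By (R1), $\sum k^2c_k^2<\infty$. Hence $\sum|c_k|<\infty$, and $L(e^{\ii x})$ has its derivative in $L^2$. This gives both continuity statements.

\emph{Step 1: harmonic majorants.} Let $h$ be the harmonic extension of $u$ to the closed disc. The subharmonic function $\log|\det P(z)|$ equals $h(z)+h(\bar z)$ on the circle. Hence
\begin{equation}\label{majdet}
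\log|\det P(z)|\le h(z)+h(\bar z),\qquad|z|\le1.
\end{equation}
On $[-1,1]$ we have $|\det P|=s_1^2$, so \eqref{majdet} gives $\log s_1\le h$ there. On the upper semicircle, $\log s_1=h$ by definition. The function $\log s_1=\log\|P\|_2$ is subharmonic, so the maximum principle on the upper half-disc gives
\begin{equation}\label{majnorm}
\log s_1(z)\le h(z),\qquad|z|\le1,\ \im z\ge0.
\end{equation}
In particular, $|y_0|=s_1(0)\le e^{h(0)}=e^{L(0)}$.

\emph{Step 2: a pointwise inequality.} For $\eps>0$, put $u_\eps(x)=h(e^{-\eps+\ii x})$. The reversed vector has the polynomial $z^NP(1/z)$ and, by \eqref{sym}, the same function $w$. The singular values of this polynomial at $e^{-\eps+\ii x}$ are $e^{-N\eps}s_j(e^{\eps+\ii x})$. Apply \eqref{majdet} and \eqref{majnorm} to both vectors and add. For $0\le x\le\pi$ we obtain
\begin{align}
\log\big(s_1(e^{-\eps+\ii x})\,s_1(e^{\eps+\ii x})\big)&\le2u_\eps(x)+N\eps,\label{two1}\\
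\log\big|\det P(e^{-\eps+\ii x})\det P(e^{\eps+\ii x})\big|&\le2u_\eps(x)+2u_\eps(-x)+2N\eps.\label{two2}
\end{align}
Given $x$, choose unit vectors $\xi,\eta\in\CC^2$ such that $q=\xi^*P\eta$ satisfies $|q(e^{\ii x})|=s_1(e^{\ii x})$. Then $|q|\le s_1$ everywhere. The function $\eps\mapsto q(e^{-\eps+\ii x})q(e^{\eps+\ii x})$ is even, and its second derivative on $[-1,1]$ is bounded independently of $x,\xi,\eta$. Its modulus at $0$ is $w(x)^2\ge\min w^2>0$. So the left side of \eqref{two1} is at least $2u(x)-O(\eps^2)$, uniformly in $x$. In the same way, the left side of \eqref{two2} is at least $2u(x)+2u(-x)-O(\eps^2)$.

Hence there is a constant $C$, depending only on $\y$, with the following property. For small $\eps$, the function $d=u-u_\eps$ and the number $\delta=N\eps/2+C\eps^2$ satisfy
\begin{equation}\label{pointwise}
d(x)\le\delta,\qquad d(x)+d(-x)\le2\delta,\qquad0\le x\le\pi.
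\end{equation}

\emph{Step 3: rearrangement.} Fix $\theta\in(0,\pi)$ and let $b=u^\#(\theta)$. Enlarge $\{u>b\}$ to a set $S$ of measure $2\theta$ by adding points of $\{u=b\}$, using all those in $(0,\pi)$ before any in $(-\pi,0)$. For $x\in(0,\pi)$ we have $u(x)\ge u(-x)$, so $-x\in S$ implies $x\in S$. Thus $S$ is, up to a null set, the disjoint union of a symmetric set and a subset of $(0,\pi)$. By \eqref{pointwise}, $\int_Sd\le2\theta\delta$.

Now $\int_Su=\int_{-\theta}^\theta u^\#$. Also, $u_\eps$ is the convolution of $u$ with a Poisson kernel. Applying (R3) to $\one_S$ and $u-\min u$ gives $\int_Su_\eps\le\int_{-\theta}^\theta\sum c_ke^{-k\eps}\cos kx\,dx$. Therefore
\[
2\sum_{k\ge1}c_k\frac{1-e^{-k\eps}}k\sin k\theta\le\int_Sd\le N\theta\eps+2C\theta\eps^2.
\]
Divide by $2\eps$ and let $\eps\to0$. Dominated convergence gives $\sum c_k\sin k\theta\le N\theta/2$. The cases $\theta=0,\pi$ are trivial.
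\end{proof}

Next we raise the phase to $Nx/2$ on $E$ without changing the modulus on $F$. This is a mixed boundary problem of Keldysh--Sedov type. The signs in the following lemma will ensure that the $L^2$ norm does not decrease.

\begin{lemma}\label{mixed}
Let $\varphi$ be real, odd and H\"older continuous on $[-\alpha,\alpha]$, and nonnegative on $[0,\alpha]$. There is a function $\Delta$, analytic in the unit disc, continuous on its closure and real on $[-1,1]$, such that
\begin{description}
\item[(i)] $\im\Delta=\varphi$ on $E$ and $\re\Delta=0$ on $F$;
\item[(ii)] $\Delta(0)\ge0$, and $\int_{-\theta}^{\theta}\re\Delta(e^{\ii x})\,dx\ge0$ for $0\le\theta\le\pi$.
\end{description}
\end{lemma}

\begin{proof}
The construction is given in Appendix A.
\end{proof}

\begin{definition}
The class $\mathcal B_{N,\tau}$ consists of the complex functions $B$ that are analytic in the unit disc, continuous on its closure, and such that $e^{-\ii Nx/2}B(e^{\ii x})$ is real for $x\in E$.
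\end{definition}

\begin{proposition}\label{transfer}
Let $0<\tau<1$. For every regular $\y\in\HH^n$ there is $B\in\mathcal B_{N,\tau}$ such that
\[
\|B\|\ge\|\y\|_2,\qquad|B(0)|\ge|y_0|,\qquad\|\one_FB\|^2\le\frac1{2\pi}\int_{-\pi}^{\pi}g\,w^2\,dx,
\]
where the last inequality holds for every measurable $g$ with $0\le g\le1$ and mean at least $\tau$.
\end{proposition}

\begin{proof}
By Lemma \ref{phase}, the function $\varphi(x)=Nx/2-\im L(e^{\ii x})$ satisfies the assumptions of Lemma \ref{mixed}. Put $B=\exp(L+\Delta)$. On $E$ its argument is $Nx/2$, so $B\in\mathcal B_{N,\tau}$. Also $B(0)\ge e^{L(0)}\ge|y_0|$.

On $F$ we have $|B|=w^\#$. The third inequality therefore follows from (R2), after scaling $g$ down to mean $\tau$.

Finally, $|B|^2\ge(w^\#)^2(1+2\re\Delta)$ on the circle. Each superlevel set of $(w^\#)^2$ is an interval centred at $0$. Lemma \ref{mixed}(ii) and the layer-cake formula give $\int(w^\#)^2\re\Delta\ge0$. Hence $\|B\|\ge\|w^\#\|=\|\y\|_2$.
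\end{proof}

The class $\mathcal B_{N,\tau}$ is infinite-dimensional. Still, its members cannot be much smaller on $F$ than polynomials of degree $N$.

\begin{lemma}\label{half}
Every $B\in\mathcal B_{N,\tau}$ satisfies $\|\one_FB\|^2\ge\frac12\Lambda_n(\tau)\|B\|^2$.
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda_n(\tau)$. On the circle, put
\[
R=\tfrac12(B+z^N\bar B),\qquad D=\tfrac12(B-z^N\bar B).
\]
Then $|B|^2=|R|^2+|D|^2$ pointwise, and $D=0$ on $E$. Let $X$ and $Y$ be the norms of the projections of $R$ onto $\mathcal P_N$ and onto its orthogonal complement in $L^2$. The Fourier coefficients of $B$ vanish for $k<0$, and those of $z^N\bar B$ vanish for $k>N$. So for $k\notin\{0,\dots,N\}$ the coefficients of $R$ and $D$ agree up to sign, and
\begin{equation}\label{YD}
Y\le\|D\|.
\end{equation}

We claim that
\begin{equation}\label{angle}
\sqrt\Lambda\,X\le\|\one_FR\|+\sqrt{1-\Lambda}\,Y.
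\end{equation}
The argument is that of \cite{LP}. Assume $R\ne0$, and regard $L^2$ as a real Hilbert space. Let $\beta_1,\beta_2\in[0,\pi/2]$ be the angles that $R$ makes with the subspaces $\mathcal P_N$ and $L^2(E)$. By \eqref{Lambda}, the least angle $\beta$ between these subspaces satisfies $\sin^2\beta=\Lambda$. The triangle inequality on the unit sphere gives $\beta_2\ge\beta-\beta_1$, so $\sin\beta_2\ge\sin\beta\cos\beta_1-\cos\beta\sin\beta_1$. Multiplying by $\|R\|$ gives \eqref{angle}.

From \eqref{angle} we get $\Lambda X^2\le2\|\one_FR\|^2+2(1-\Lambda)Y^2$. With \eqref{YD}, this yields
\begin{align*}
\Lambda\|B\|^2=\Lambda\big(X^2+Y^2+\|D\|^2\big)
&\le2\|\one_FR\|^2+(2-\Lambda)Y^2+\Lambda\|D\|^2\\
&\le2\|\one_FR\|^2+2\|D\|^2=2\|\one_FB\|^2.\qedhere
\end{align*}
\end{proof}

\subsection{The Eigenvalue Bounds}

\begin{theorem}\label{mainthm}
Let $f$ be a generating function, and let $m<t_0<M$ be real numbers with $m\le\check f\le\hat f\le M$ a.e. Put $\tau=(t_0-m)/(M-m)$. Then, for every $n\ge1$,
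\[
\lambda_{\min}(T_n(f))\ge m+\tfrac12(M-m)\Lambda_n(\tau),\qquad
\lambda_{\max}(T_n(f))\le M-\tfrac12(M-m)\Lambda_n(1-\tau).
\]
For $f=m+(M-m)\one_{[-\pi\tau,\pi\tau]}$, both become equalities when $\frac12$ is replaced by $1$.
\end{theorem}

\begin{proof}
Replacing $f$ by $(f-m)/(M-m)$, we may assume $m=0$ and $M=1$. Then $0\le g_f\le1$, and $g_f$ has mean $\tau$. For regular $\y$, Lemma \ref{form}, Proposition \ref{transfer} and Lemma \ref{half} give
\begin{equation}\label{chain}
\y^*T_n\y\ge\frac1{2\pi}\int_{-\pi}^{\pi}g_fw^2\,dx\ge\|\one_FB\|^2\ge\tfrac12\Lambda_n(\tau)\|B\|^2\ge\tfrac12\Lambda_n(\tau)\|\y\|_2^2.
\end{equation}
Regular vectors are dense, so the first bound follows. The second is the first applied to $1-f$. The last assertion follows from \eqref{Lambda}, since in that case $f$ and $1-f$ are indicator functions of arcs.
\end{proof}

This proves \eqref{main}. To convert it into a rate we need the size of $\Lambda_n(\tau)$. The following estimates are of classical type; see \cite{Slepian} for finer asymptotics of $\Lambda_n(\tau)$.

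\begin{lemma}\label{arc}
Let $0<\tau<1$, $\kappa=\tan(\pi\tau/4)$ and $\gamma=\sin(\pi\tau/2)$.
\begin{description}
\item[(i)] There is $c_\tau>0$ such that $c_\tau\kappa^{2N}\le\Lambda_n(\tau)\le4n\kappa^{2N}$ for all $n$.
\item[(ii)] For $N\ge1$, some $q\in\mathcal P_N$ with $q(0)=1$ satisfies $\|\one_Fq\|^2\le4\gamma^{2N+1}$.
\item[(iii)] Every $B\in\mathcal B_{N,\tau}$ satisfies $\|\one_FB\|^2\ge\frac12\gamma^{2N+1}|B(0)|^2$.
\end{description}
\end{lemma}

\begin{proof}
All three parts are proved in Appendix B.
\end{proof}

\begin{corollary}\label{rate}
Let $f\in L^1$ be a generating function that is not a.e.\ constant, and let $m=\essinf\check f$.
\begin{description}
\item[(i)] For every $n$, we have $m<\lambda_{\min}(T_n)$ and $\lambda_{\max}(T_n)<\esssup\hat f$.
\item[(ii)] If $m$ is finite, then $\rho=\mu_f((m,\infty))>0$ and
\[
\liminf_{n\to\infty}\big(\lambda_{\min}(T_n)-m\big)^{1/n}\ge\tan^2\frac{\pi\rho}4.
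\]
\item[(iii)] The limit in {\rm(ii)} exists and equals $\tan^2(\pi\rho/4)$ if $\rho=1$. The same holds if $f$ is real, bounded and nonnegative, and is positive exactly on an arc of length $2\pi\rho<2\pi$.
\end{description}
\end{corollary}

\begin{proof}
Let $m$ be finite. If $\rho=0$, then $\check f=\hat f=m$ a.e., so $f$ is constant. Hence $\rho>0$. Given $\tau\in(0,\rho)$, choose $\eta>0$ with $\mu_f([m+\eta,\infty))\ge\tau$. The indicator function $g$ of $\{g_f\ge m+\eta\}$ has mean at least $\tau$, and $g_f\ge m+\eta g$. Arguing as in \eqref{chain} with this $g$, we obtain
\[
\lambda_{\min}(T_n)\ge m+\tfrac12\eta\,\Lambda_n(\tau).
\]
This proves the first inequality in (i), which is trivial if $m=-\infty$. The second follows by considering $-f$. Part (ii) follows from Lemma \ref{arc}(i) on letting $\tau\uparrow\rho$.

For (iii), use $\lambda_{\min}(T_n)-m\le t_0-m$ when $\rho=1$. In the other case, $m=0$ and $\lambda_{\min}(T_n)\le\Lambda_n(\rho)\sup f$, and Lemma \ref{arc}(i) applies.
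\end{proof}

\begin{remark}
The positivity criterion in \cite{LNP} assumes that $\check f\ge0$ a.e.\ and that $\check f>0$ on a set of positive measure. By Corollary \ref{rate}(i), the second assumption can be replaced by $f\ne0$ in $L^1$. This qualitative fact can also be read off from Lemma \ref{form}, because $w>0$ a.e.\ when $\y\ne0$. If $G\ge0$ has rank one a.e., then $\rho=1/2$, and the rate in (ii) is $(\sqrt2-1)^2$, however irregularly the kernel of $G(x)$ varies with $x$.
\end{remark}

\subsection{Quaternion Signal Processing}

As in \cite[Section 2.2]{LNP}, consider a quaternion signal $\xi(t)$ whose covariances $\mathcal E\big(\xi(t)\overline{\xi(t+s)}\big)=t_s$ come from a generating function $f$. The mean square error of the best linear predictor of order $N$ is
\[
e_N(f)=\min_{b_1,\dots,b_N\in\HH}\mathcal E\Big|\xi(t)-\sum_{s=1}^Nb_s\xi(t-s)\Big|^2=\min_{y_0=1}\y^*T_{N+1}(f)\y,
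\]
where $y_s=-\bar b_s$. For scalar signals whose spectral density is continuous and positive on an arc and zero elsewhere, Rosenblatt \cite{Rosenblatt} found the exponential rate at which this error decays. Up to a constant factor, no quaternion signal with the same power and the same spectral bound is more predictable than the scalar signal with flat spectrum on an arc.

\begin{theorem}\label{prediction}
Let $0\le\check f\le\hat f\le1$ a.e., $t_0=\tau\in(0,1)$ and $N\ge1$. Then
\[
e_N(f)\ge\tfrac12\sin^{2N+1}(\pi\tau/2).
\]
The function $\one_F$ satisfies these assumptions, and $e_N(\one_F)\le4\sin^{2N+1}(\pi\tau/2)$.
\end{theorem}

\begin{proof}
Let $\y$ be regular with $y_0=1$. By Lemma \ref{form}, Proposition \ref{transfer} and Lemma \ref{arc}(iii),
\[
\y^*T_{N+1}\y\ge\|\one_FB\|^2\ge\tfrac12\gamma^{2N+1}|B(0)|^2\ge\tfrac12\gamma^{2N+1}.
\]
Such vectors are dense among those with $y_0=1$. For the upper bound, take for $\y$ the coefficient vector of the polynomial in Lemma \ref{arc}(ii).
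\end{proof}

\section{Comparison with Complex Toeplitz Matrices}

For complex matrices, the constant $\frac12$ in Theorem \ref{mainthm} can be replaced by $1$. This follows from (R2) and the theorem that arcs maximize the concentration of polynomials on the circle. We state that theorem in complementary form.

\begin{theorem}[Abreu and Speckbacher {\cite[Theorem 5.4]{AS}}]\label{ASthm}
If $A$ is a measurable subset of the circle of measure $2\pi\tau$, $0<\tau<1$, then $\|\one_Aq\|^2\ge\Lambda_n(\tau)\|q\|^2$ for all $q\in\mathcal P_N$.
\end{theorem}

One might try to transfer this result by comparing $f$ with a real-valued generating function that has the same $\check f$ and $\hat f$, such as $g_f$. We show that this works when $\check f$ is constant and that it fails in general.

\subsection{A Constant Lower Eigenvalue Function}

\begin{theorem}\label{flat}
Let $f$ be a generating function with $\check f=0$ a.e., and let $n\ge1$.
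\begin{description}
\item[(i)] We have $\lambda_{\min}(T_n(f))\ge\lambda_{\min}(T_n(g_f))$.
\item[(ii)] If also $\hat f\le1$ a.e.\ and $t_0=\tau>0$, then $\tau\le\frac12$ and $\lambda_{\min}(T_n(f))\ge\Lambda_n(\tau)$. Equality holds for $f=\one_{(-2\pi\tau,0)}$.
\end{description}
\end{theorem}

\begin{proof}
For (i), let $\y\ne0$. The fundamental theorem of algebra for quaternions \cite{Niven} gives a factorization
\[
\sum_ky_kz^k=c\,(z-p_1)\cdots(z-p_d),\qquad c,p_1,\dots,p_d\in\HH,\quad d\le N,
\]
where the variable $z$ commutes with the coefficients. Thus $P(z)=\chi(c)(zI-\chi(p_1))\cdots(zI-\chi(p_d))$. Each $\chi(p_j)$ is normal, with eigenvalues $\zeta_j$ and $\bar\zeta_j$, where we choose $\im\zeta_j\le0$. Put $q(z)=|c|\prod_j(z-\zeta_j)\in\mathcal P_N$.

For $\im z\ge0$, the singular values of $zI-\chi(p_j)$ are $|z-\zeta_j|\ge|\bar z-\zeta_j|$. Consequently
\[
|q(\bar z)|\le s_2(z)\le s_1(z)\le|q(z)|,\qquad s_1(z)s_2(z)=|q(z)q(\bar z)|.
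\]
Since $s_1^2+s_2^2=(s_1-s_2)^2+2s_1s_2$, we get $s_1^2+s_2^2\le|q(z)|^2+|q(\bar z)|^2$, and so $\|\y\|_2\le\|q\|$. Moreover, $g_f\ge0$ vanishes on $(0,\pi)$, and $w\ge|q|$ on $(-\pi,0)$. By Lemma \ref{form},
\[
\y^*T_n(f)\y\ge\frac1{2\pi}\int_{-\pi}^{\pi}g_f|q|^2dx\ge\lambda_{\min}(T_n(g_f))\|q\|^2\ge\lambda_{\min}(T_n(g_f))\|\y\|_2^2.
\]

For (ii), we have $0\le g_f\le\one_{(-\pi,0)}$, and $g_f$ has mean $\tau$. So $\tau\le\frac12$, and $\lambda_{\min}(T_n(g_f))\ge\Lambda_n(\tau)$ by (R2) and Theorem \ref{ASthm}. The case of equality follows from \eqref{Lambda}.
\end{proof}

\subsection{An Example of Order Three}

Without the assumption on $\check f$, Theorem \ref{flat}(i) fails even if a constant factor is allowed and $g_f$ is replaced by any other real-valued function with the same eigenvalue functions.

\begin{theorem}\label{example}
Let $A=[\frac\pi2-\eps,\frac\pi2+\eps]$. Prescribe $\check f=\eps^2$ and $\hat f=1$ on $A\cup(-A)$, and $\check f=\hat f=0$ elsewhere. There is an absolute constant $c>0$ such that the following holds for all small $\eps>0$.
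\begin{description}
\item[(i)] Some generating function with these eigenvalue functions has $\lambda_{\min}(T_3)\le5\eps^4$.
\item[(ii)] Every real-valued generating function with these eigenvalue functions has $\lambda_{\min}(T_3)\ge c\eps^3$.
\end{description}
\end{theorem}

\begin{proof}
For (i), let $\eps<1/3$ and $\y=(1+\sqrt\eps\,\jj,\ \sqrt\eps\,\ii,\ 1)^{\rm T}$. Then
\[
P(z)=\begin{bmatrix}z^2+1+\ii\sqrt\eps\,z&\sqrt\eps\\-\sqrt\eps&z^2+1-\ii\sqrt\eps\,z\end{bmatrix},\qquad\det P(z)=(z^2+1)(z^2+1+\eps).
\]
On $A$ we have $|z^2+1|\le2\eps$. Hence $s_1s_2\le6\eps^2$, while $s_1^2+s_2^2=2|z^2+1|^2+4\eps$. It follows that
\[
2\eps\le s_1^2\le12\eps,\qquad s_2^2\le18\eps^3<s_1^2.
\]
Let $\Pi(x)$ be the spectral projection of $PP^*$ for the eigenvalue $s_2^2$; it is continuous on $A$. Put $G=\eps^2I+(1-\eps^2)\Pi$ on $A$, and $G=0$ on the rest of $(0,\pi)$. Every Hermitian $2\times2$ matrix has the form $aI+\ii\chi(v)$, with $a$ real and $v$ purely imaginary. Extending $a$ evenly and $v$ oddly gives a generating function with the prescribed $\check f$ and $\hat f$. By \eqref{formeq},
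\[
\y^*T_3\y=\frac1{2\pi}\int_A(\eps^2s_1^2+s_2^2)\,dx\le\frac{30}\pi\eps^4.
\]
Since $\|\y\|_2^2\ge2$, part (i) follows.

For (ii), we bound $\int f|q|^2$ from below for $q\in\mathcal P_2$ with $\|q\|=1$. For a.e.\ $x\in A$, one of $f(x),f(-x)$ is $1$ and the other is $\eps^2$. A quadratic is determined by $q(\ii)$, $q(-\ii)$ and either one of $q'(\pm\ii)$. So there is an absolute constant $c_0>0$ such that one of the following two cases occurs. In both we use that $q'$ and $q''$ are bounded on the circle by an absolute constant.

\emph{Case 1: $\max(|q(\ii)|,|q(-\ii)|)\ge c_0$.} For small $\eps$, we have $|q|\ge c_0/2$ on $A$ or on $-A$. Hence $\int f|q|^2\ge c_0^2\eps^3/2$.

\emph{Case 2: $\min(|q'(\ii)|,|q'(-\ii)|)\ge c_0$.} For small $\eps$ and either sign, $|q(e^{\pm\ii x})-q(e^{\pm\ii x'})|\ge c_0|x-x'|/2$ for $x,x'\in A$. So each of the two sets $\{x\in A:|q(e^{\pm\ii x})|<c_0\eps/8\}$ has diameter at most $\eps/2$. Their complement in $A$ has measure at least $\eps$. Hence $\int f|q|^2\ge c_0^2\eps^3/64$.
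\end{proof}

\section{Concluding Remarks}

Given the bounds of a quaternion symbol and the diagonal entry, the least possible distance from the spectrum of $T_n$ to those bounds is determined within a factor two by the prolate matrix, for every $n$. The reason is that the two singular values of a quaternion polynomial coincide on the whole real axis. This information is lost when only the eigenvalue functions of the block symbol are retained.

It remains open whether the infimum in \eqref{main} equals $\Lambda_n(\tau)$. It does for real-valued $f$, by \cite{AS}, and for $\check f\equiv0$, by Theorem \ref{flat}. Theorem \ref{example} shows that the general case cannot be settled by a comparison of each quaternion symbol with a complex one that has the same eigenvalue functions.

\begin{thebibliography}{99}
\bibitem{AS} L. D. Abreu and M. Speckbacher, \emph{Optimal concentration in the Paley--Wiener space}, arXiv:2607.19192, 2026.
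\bibitem{Baernstein} A. Baernstein II, \emph{Integral means, univalent functions and circular symmetrization}, Acta Math., 133 (1974), pp.~139--169.
\bibitem{BT} A. Baernstein II and B. A. Taylor, \emph{Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space}, Duke Math. J., 43 (1976), pp.~245--268.
\bibitem{FL} R. Friedberg and J. M. Luttinger, \emph{Rearrangement inequality for periodic functions}, Arch. Rational Mech. Anal., 61 (1976), pp.~35--44.
\bibitem{LLS} A. Lailoune, V. Loi and S. Serra-Capizzano, \emph{Weyl distributions, spectral properties, and circulant approximation results for quaternion block multilevel Toeplitz matrix sequences}, arXiv:2511.22422.
\bibitem{LP} H. J. Landau and H. O. Pollak, \emph{Prolate spheroidal wave functions, Fourier analysis and uncertainty II}, Bell System Tech. J., 40 (1961), pp.~65--84.
\bibitem{LNP} X.-L. Lin, M. K. Ng and J. Pan, \emph{Hermitian quaternion Toeplitz matrices by quaternion-valued generating functions}, arXiv:2504.15073, 2025.
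\bibitem{Niven} I. Niven, \emph{Equations in quaternions}, Amer. Math. Monthly, 48 (1941), pp.~654--661.
\bibitem{Pourahmadi} M. Pourahmadi, \emph{Remarks on extreme eigenvalues of Toeplitz matrices}, Internat. J. Math. Math. Sci., 11 (1988), pp.~23--26.
\bibitem{Rosenblatt} M. Rosenblatt, \emph{Some purely deterministic processes}, J. Math. Mech., 6 (1957), pp.~801--810.
\bibitem{Serra} S. Serra-Capizzano, \emph{How bad can positive definite Toeplitz matrices be?}, Numer. Funct. Anal. Optim., 21 (2000), pp.~255--261.
\bibitem{Slepian} D. Slepian, \emph{Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: the discrete case}, Bell System Tech. J., 57 (1978), pp.~1371--1430.
\bibitem{TY} S. Tikhonov and P. Yuditskii, \emph{Sharp Remez inequality}, Constr. Approx., 52 (2020), pp.~233--246.
\bibitem{Tilli} P. Tilli, \emph{Universal bounds on the convergence rate of extreme Toeplitz eigenvalues}, Linear Algebra Appl., 366 (2003), pp.~403--416.
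\bibitem{Varah} J. M. Varah, \emph{The prolate matrix}, Linear Algebra Appl., 187 (1993), pp.~269--278.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{mixed}}

For $|z|\le1$, let $\zeta(z)$ be the solution in the closed lower half of the unit disc of
\[
\frac12\Big(\zeta+\frac1\zeta\Big)=\ii\cot\frac\alpha2\cdot\frac{1-z}{1+z},
\]
with $\zeta(-1)=0$. The two sides are homeomorphisms, from the closed lower half-disc and from the closed disc respectively, onto the closed upper half-plane together with $\infty$. Both are conformal in the interior. So $\zeta(z)$ is continuous on the closed disc and analytic inside.

At $z=e^{\ii x}$ the right side equals $\cot(\alpha/2)\tan(x/2)$. Hence $F$ is mapped to $[-1,1]$, and $E$ is mapped to the lower semicircle, with $\re\zeta=\cot(\alpha/2)\tan(x/2)$. Comparing real parts also shows that $\re\zeta(z)$ has the same sign as $\im z$.

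Let $\Psi$ be the analytic function in the unit disc with $\im\Psi(0)=0$ and
\[
\re\Psi(e^{\ii t})=\varphi\Big(2\arctan\big(\tan\tfrac\alpha2\,\cos t\big)\Big).
\]
The boundary data are H\"older continuous, so $\Psi$ is continuous on the closed disc by Privalov's theorem. The data are even in $t$, so $\Psi$ is real on $[-1,1]$. They change sign under $t\mapsto\pi-t$, so $\re\Psi=0$ on the imaginary axis, and $\Psi(0)=0$. They are nonnegative on the right semicircle, so $\re\Psi\ge0$ on the right half-disc.

Put $\Delta(z)=\ii\Psi(\zeta(z))$. Then (i) holds and $\Delta(-1)=0$. Furthermore, $\im\Delta$ vanishes on $[-1,1]$ and is nonnegative on the upper half-disc. The Cauchy--Riemann equations give $\Delta'\ge0$ on $(-1,1)$, whence $\Delta(0)\ge\Delta(-1)=0$.

Finally, integrate $(\Delta(z)-\Delta(0))/z$ around the sector $\{|z|\le1,\ 0\le\arg z\le\theta\}$ and take imaginary parts. This gives
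\[
\int_0^\theta\re\Delta(e^{\ii x})\,dx=\theta\Delta(0)+\int_0^1\im\Delta(re^{\ii\theta})\,\frac{dr}r\ge0.
\]
Since $\Delta$ is real on $[-1,1]$, the function $\re\Delta(e^{\ii x})$ is even, and (ii) follows. \qed

\section{Proof of Lemma \ref{arc}}

We use the classical exterior map of a circular arc,
\[
Z(\zeta)=\zeta\,\frac{\gamma\zeta-1}{\zeta-\gamma}.
\]
Note that $\gamma=\cos(\alpha/2)$ and $\kappa+1/\kappa=2/\gamma$. The solutions $\zeta_\pm$ of $Z(\zeta)=z$ have sum $(1+z)/\gamma$ and product $z$. For $z=e^{\ii x}$ they are
\[
\zeta_\pm=e^{\ii x/2}\omega^{\pm1},\qquad\omega+\omega^{-1}=\frac{2\cos(x/2)}\gamma.
\]
Both are unimodular exactly when $x\in F$, and $|\zeta_\pm|\le1/\kappa$ for all $x$. Since $|Z|=1$ on the unit circle, that circle is the full preimage of $F$ and covers it twice. The preimages of $\infty$ are $\gamma$ and $\infty$, one on each side of the circle. Hence $Z$ maps $\{|\zeta|>1\}$ conformally onto $\CC\setminus F$.

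\emph{Upper bounds.} Let $N\ge1$ and $q(z)=\gamma^N(\zeta_+^N+\zeta_-^N)$. By Newton's identities, $q\in\mathcal P_N$. We have $q(0)=1$, $|q|\le2\gamma^N$ on $F$, and $q(1)\ge(\gamma/\kappa)^N$. Thus $\|\one_Fq\|^2\le4\tau\gamma^{2N}$, which gives (ii) because $\tau\le\gamma$. Also $\|q\|^2\ge q(1)^2/n$, so $\Lambda_n(\tau)\le4n\kappa^{2N}$. For $N=0$ this bound is trivial.

\emph{Lower bounds.} Let $H$ be analytic in $\CC\setminus F$, with $H(z)=O(|z|^N)$ at infinity, and suppose that $|H|$ extends continuously to $\CC$. The function
\[
\Omega(\zeta)=\zeta^{-2N}H(Z(\zeta))^2Z'(\zeta)
\]
is analytic for $1<|\zeta|\le\infty$. Its modulus is subharmonic, is continuous up to the unit circle, and has mean $2\|\one_FH\|^2$ there. Majorizing $|\Omega|$ by its Poisson integral gives
\begin{equation}\label{Omega}
|\Omega(\infty)|\le2\|\one_FH\|^2,\qquad\max_{|\zeta|=1/\kappa}|\Omega(\zeta)|\le2\,\frac{1+\kappa}{1-\kappa}\,\|\one_FH\|^2.
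\end{equation}

First take any $H\in\mathcal P_N$. Since $Z'$ has no zero on $|\zeta|=1/\kappa$, the second inequality in \eqref{Omega} gives $|H|^2\le C_\tau\kappa^{-2N}\|\one_FH\|^2$ on the image of this circle under $Z$, where $C_\tau$ depends only on $\tau$. The unit circle lies inside or on that image, because $|\zeta_\pm|\le1/\kappa$. By the maximum principle the same bound holds for $\|H\|^2$, which completes (i).

Now take $B\in\mathcal B_{N,\tau}$. Put $H(z)=B(z)$ for $|z|\le1$ and $H(z)=z^N\overline{B(1/\bar z)}$ for $|z|>1$. The two formulas agree on $E$ and have the same modulus on $F$. By Morera's theorem, $H$ satisfies the assumptions above. Since $Z(\zeta)\sim\gamma\zeta$ at infinity, $|\Omega(\infty)|=\gamma^{2N+1}|B(0)|^2$. The first inequality in \eqref{Omega} gives (iii). \qed

\end{document}
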